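# Inner distributions of nested Ali-Mikhail-Haq, Frank, and Joe copulas via the product rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofert (2008) found the inner distributions that arise when two Ali-Mikhail-Haq, two Frank, or two Joe generators with parameters $\vartheta_0\le\vartheta_1$ are nested and the outer variate is a positive integer. This theorem is reproved from one differentiation formula. The formula yields the signs and the support of the probabilities simultaneously for all three families, without convolutions or auxiliary distributions. It also proves Hofert's theorem on nesting tilted outer powers of a completely monotone generator. The gain over the known convolution proof, which is itself short, is modest.

**Keywords**

Nested Archimedean copulas, inner generators, Laplace-Stieltjes transforms, complete monotonicity

## 1 Introduction

The algorithm of McNeil (2008) samples a nested Archimedean copula from the outside in. It draws a variate $V_0$ whose Laplace-Stieltjes transform is the outer generator $\psi_0$. For a nested generator $\psi_1$, it then needs the distribution function $F_{0,1}$ with transform

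$$\psi_{0,1}(t;V_0)=\exp\bigl(-V_0\,\psi_0^{-1}(\psi_1(t))\bigr),\quad t\in[0,\infty].$$

Theorem 2.7 of Hofert (2008) gives $F_{0,1}$ for the families of Ali-Mikhail-Haq, Frank, and Joe, for $\vartheta_0\le\vartheta_1$ and $V_0\in\mathbb N$. It is taken here as the main theorem of that paper. The other natural candidate, Theorem 2.8 on tilted outer powers, is proved as well.

The formulas for the probabilities follow from the binomial series. For the families of Frank and Joe they are alternating sums, so one has to show that they are nonnegative and that they vanish below $V_0$. Hofert (2008) sketches a separate argument for each claim, namely absolute monotonicity of a generating function and an induction. The simplest earlier proof known to me is that of Hofert (2010, 2011), which identifies $F_{0,1}$ as a $V_0$-fold convolution of a geometric, a tilted Sibuya, or a Sibuya distribution. Hofert, Pham (2013) compute the derivatives of inner generators with Faà di Bruno's formula.

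The proof below rests on the observation that the relevant function always has a derivative of the form $\kappa(p-qx)^{-\beta}$ with $\kappa,q,\beta\ge0$. Differentiating a composition with such a function never produces a minus sign, and both claims can be read off from this.

Section 2 contains the proofs. Section 3 compares them with the earlier ones and gives credit for the ingredients. Section 4 concludes.

## 2 Inner generators of nested Archimedean copulas

A function $\psi$ is *completely monotone* if $(-1)^k\psi^{(k)}\ge0$ on $(0,\infty)$ for all $k\in\mathbb N_0$. Let $\Psi_\infty$ be the set of continuous, completely monotone $\psi:[0,\infty]\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$.

Two classical facts, see Feller (1971), Chapter XIII, are needed only to give the statements their meaning. First, a distribution on $[0,\infty)$ is determined by its Laplace-Stieltjes transform. Second, each $\psi\in\Psi_\infty$ is the transform of a distribution on $(0,\infty)$, so it is strictly decreasing and has an inverse.

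### 2.1 A differentiation formula

**Lemma 2.1**
Let $I,J$ be open intervals and let $f:J\to\mathbb R$ be infinitely differentiable. Let $g:I\to J$ satisfy $g'=\kappa w^{-\beta}$, where $w(x)=p-qx$ is positive on $I$ and $\kappa,q,\beta\ge0$. Then, for any $k\in\mathbb N_0$, the derivative $(f\circ g)^{(k)}$ is a finite linear combination, with nonnegative coefficients, of the functions

$$\varphi_{j,s}=(f^{(j)}\circ g)\,w^{-s},\quad j\in\{0,\dots,k\},\ s\ge0.$$

**Proof**
Start from $f\circ g=\varphi_{0,0}$ and apply $k$ times the product rule

$$\varphi_{j,s}'=\kappa\,\varphi_{j+1,s+\beta}+qs\,\varphi_{j,s+1}.\qquad\square\tag{1}$$

### 2.2 Nested Ali-Mikhail-Haq, Frank, and Joe copulas

**Theorem 2.2 (Hofert)**
Let $V_0\in\mathbb N$ and $\vartheta_0\le\vartheta_1$. In each of the following cases, $(y_k)_{k\ge V_0}$ is a probability mass function, and $\psi_{0,1}(\cdot\,;V_0)$ has inverse Laplace-Stieltjes transform $F_{0,1}(x)=\sum_{k\ge V_0}y_k\mathbb 1_{[k,\infty)}(x)$.

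(a) For $\psi_i(t)=(1-\vartheta_i)/(e^t-\vartheta_i)$ with $\vartheta_i\in[0,1)$, $i\in\{0,1\}$,

$$y_k=\frac{c_2^{\,k-V_0}}{c_1^{\,k}}\binom{k-1}{k-V_0},\tag{2}$$

where $c_1=(1-\vartheta_0)/(1-\vartheta_1)$, $c_2=(\vartheta_1-\vartheta_0)/(1-\vartheta_1)$, and $0^0=1$.

(b) For $\psi_i(t)=-\log\bigl(1-(1-e^{-\vartheta_i})e^{-t}\bigr)/\vartheta_i$ with $\vartheta_i\in(0,\infty)$, $i\in\{0,1\}$,

$$y_k=\frac{c_2^{\,k}}{c_1^{V_0}}\sum_{j=0}^{V_0}\binom{V_0}{j}\binom{j\alpha}{k}(-1)^{j+k},\tag{3}$$

where $\alpha=\vartheta_0/\vartheta_1$, $c_1=1-e^{-\vartheta_0}$, and $c_2=1-e^{-\vartheta_1}$.

(c) For $\psi_i(t)=1-(1-e^{-t})^{1/\vartheta_i}$ with $\vartheta_i\in[1,\infty)$, $i\in\{0,1\}$, $y_k$ is given by (3) with $\alpha=\vartheta_0/\vartheta_1$ and $c_1=c_2=1$.

**Proof**
Write $n=V_0$, $z=e^{-t}$, and $H(z)=\psi_{0,1}(t;1)$, so that $\psi_{0,1}(t;n)=H(z)^n$. The defining equation $\psi_0(-\log H)=\psi_1(t)$ reads

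$$\frac{1/H-\vartheta_0}{1-\vartheta_0}=\frac{1/z-\vartheta_1}{1-\vartheta_1}\ \text{ in (a)},\qquad(1-c_1H)^{1/\vartheta_0}=(1-c_2z)^{1/\vartheta_1}\ \text{ in (b), (c)}.$$

Table 1 lists the solutions. They are defined and continuous on $(-1,1]$, with $H(0)=0$ and $H(1)=1$.

| Part | $H(z)$ | $\kappa$ | $w(z)$ | $\beta$ |
|---|---|---|---|---|
| (a) | $z/(c_1-c_2z)$ | $c_1$ | $c_1-c_2z$ | $2$ |
| (b), (c) | $(1-(1-c_2z)^\alpha)/c_1$ | $\alpha c_2/c_1$ | $1-c_2z$ | $1-\alpha$ |

**Table 1** The function $H$ and its derivative $H'=\kappa w^{-\beta}$. In (a), $c_1=1+c_2$ and $c_2\ge0$. In (b) and (c), $\alpha,c_2\in(0,1]$.

In Part (a), $H(z)^n=(z/c_1)^n(1-c_2z/c_1)^{-n}$. In Parts (b) and (c), $H(z)^n=c_1^{-n}\sum_{j=0}^n\binom nj(-1)^j(1-c_2z)^{j\alpha}$. The binomial series therefore gives

$$H(z)^n=\sum_{k=0}^\infty y_kz^k,\quad|z|<1,\tag{4}$$

where the coefficients with $k\ge n$ are those in (2) and (3), respectively.

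Now apply Lemma 2.1 with $I=(-1,1)$, $J=\mathbb R$, $g=H$, and $f(y)=y^n$. As $H(0)=0$, the number $\varphi_{j,s}(0)=f^{(j)}(0)\,w(0)^{-s}$ is positive for $j=n$ and zero otherwise. Hence $k!\,y_k=(H^n)^{(k)}(0)$ is nonnegative for all $k$, and it is zero for $k<n$.

By monotone convergence, (4) extends to $z=1$, which gives $\sum_{k\ge n}y_k=1$. With $z=e^{-t}$, $t\in[0,\infty]$, Equation (4) says that $\psi_{0,1}(\cdot\,;n)$ is the Laplace-Stieltjes transform of $F_{0,1}$. $\square$

**Remark 2.3**
In Part (b), the preprint of Hofert (2008) prints $c_i=1-e^{-\vartheta_i}$, $i\in\{1,2\}$, although no $\vartheta_2$ is defined. The indices are corrected above, in agreement with Hofert, Pham (2013), Section 4.4.

### 2.3 Nested tilted outer power copulas

Theorem 2.8 of Hofert (2008) follows from the same lemma with a different choice of $f$.

**Theorem 2.4 (Hofert)**
For $\psi\in\Psi_\infty$, $c\in[0,\infty)$, and $\vartheta_0,\vartheta_1\in[1,\infty)$, define $\psi_i(t)=\psi\bigl((c^{\vartheta_i}+t)^{1/\vartheta_i}-c\bigr)$, $t\in[0,\infty]$, $i\in\{0,1\}$.

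(a) Both $\psi_i$ are completely monotone and satisfy $\psi_i(0)=1$.

(b) One has $(\psi_0^{-1}\circ\psi_1)(t)=(c^{\vartheta_1}+t)^{\vartheta_0/\vartheta_1}-c^{\vartheta_0}$. If $\vartheta_0\le\vartheta_1$, the derivative of this function is completely monotone.

**Proof**
For Part (a), clearly $\psi_i(0)=\psi(0)=1$. Apply Lemma 2.1 with $I=J=(-\infty,0)$ and

$$f(y)=\psi(-y),\qquad g(x)=c-(c^{\vartheta_i}-x)^{1/\vartheta_i}.$$

Here $\kappa=1/\vartheta_i$, $w(x)=c^{\vartheta_i}-x$, and $\beta=1-1/\vartheta_i\ge0$. All $f^{(j)}$ are nonnegative, hence so are all $\varphi_{j,s}$. Therefore $(-1)^k\psi_i^{(k)}(t)=(f\circ g)^{(k)}(-t)\ge0$ for $t\in(0,\infty)$.

For Part (b), injectivity of $\psi$ turns $\psi_0(s)=\psi_1(t)$ into $(c^{\vartheta_0}+s)^{1/\vartheta_0}=(c^{\vartheta_1}+t)^{1/\vartheta_1}$. Solving for $s$ gives the formula. If $\alpha=\vartheta_0/\vartheta_1\le1$, then for any $k\in\mathbb N_0$ and $t\in(0,\infty)$,

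$$(-1)^k(\psi_0^{-1}\circ\psi_1)^{(k+1)}(t)=\alpha\,(c^{\vartheta_1}+t)^{\alpha-1-k}\prod_{l=1}^k(l-\alpha)\ge0.\qquad\square$$

## 3 Comparison of the proofs

### 3.1 The steps involved

Once $H$ is known, the convolution proof of Theorem 2.2 takes three steps.

(1) For each family, expand $H$ and check that its coefficients form a probability mass function on $\mathbb N$.

(2) Conclude that $H^n$ is the generating function of a sum of $n$ independent positive integer variables, which settles signs and support.

(3) Expand $H^n$ and compare coefficients to obtain (2) and (3) of Theorem 2.2.

The proof in Section 2.2 keeps the third step and replaces the first two by Formula (1). The series of $H$ is never examined, no power series are multiplied, and no sign of a binomial coefficient has to be determined. The same formula also replaces the composition criterion for completely monotone functions, which the original proof of Theorem 2.4 cites.

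The saving is small. Part (a) of Theorem 2.2 was never difficult, since its signs are visible in the formula. A reader who takes the Sibuya distribution and its tilted version for granted may find the two proofs equally short. The convolution proof also provides a stochastic representation that is useful for sampling, which the present proof does not.

### 3.2 A word concerning the sources

Both theorems, the expansions leading to (4), and the idea of obtaining $y_k\ge0$ from derivatives are due to Hofert (2008). The functions in Table 1 are generating functions of extended truncated negative binomial distributions or their boundary cases, see Engen (1974).

Lemma 2.1 is not new in substance. It is a special case of the mechanism behind the composition criterion in Feller (1971), page 441. For power functions $g$, Hofert, Pham (2013), Proposition 3.2 and Equation (16), obtain its coefficients and their signs through Bell polynomials and Stirling numbers. Up to normalization, these are the generalized factorial coefficients, and (1) corresponds to their triangular recurrence, see Charalambides (2002), Chapter 8.

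The contribution here is the arrangement. The coefficients never have to be computed, and the bound $j\le k$ in the lemma gives the support along with the signs.

## 4 Conclusion

For $\vartheta_0\le\vartheta_1$ and $V_0\in\mathbb N$, the inner distributions of nested Ali-Mikhail-Haq, Frank, and Joe copulas follow from the binomial series and the product rule (1), applied with $f(y)=y^{V_0}$. With $f(y)=\psi(-y)$, the same rule shows that tilted outer powers of $\psi\in\Psi_\infty$ with parameter at least one are completely monotone. Both theorems are obtained under their original assumptions.

## References

Charalambides, C. A. (2002)
*Enumerative Combinatorics*
Chapman & Hall/CRC

Engen, S. (1974)
*On species frequency models*
Biometrika, 61, 263-270

Feller, W. (1971)
*An Introduction to Probability Theory and Its Applications: Volume II*
Wiley

Hofert, M. (2008)
*Sampling Archimedean copulas*
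Universität Ulm, Preprint 2007-10, version of 2008-05-16 (theorem numbers refer to this version)

Hofert, M. (2010)
*Sampling Nested Archimedean Copulas with Applications to CDO Pricing*
Dissertation, Universität Ulm

Hofert, M. (2011)
*Efficiently sampling nested Archimedean copulas*
Computational Statistics and Data Analysis, 55, 57-70

Hofert, M., Pham, D. (2013)
*Densities of nested Archimedean copulas*
Journal of Multivariate Analysis, 118, 37-52 (numbering as in arXiv:1204.2410)

McNeil, A. J. (2008)
*Sampling nested Archimedean copulas*
Journal of Statistical Computation and Simulation, 78, 567-581
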